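# On the optimal rate for correlation curves in two-parameter models for clustered binary data

Claude

*Autonomous unpublished manuscript*

**Abstract**

For clusters of $N$ binary responses, we estimate the correlation curve at a point when it has Hölder smoothness $\beta$ and the success probability has Hölder smoothness $\alpha\le 1$. The covariate is univariate and random, with a density bounded away from zero and infinity. We obtain the exact minimax rate for a class of polynomial models containing the beta-binomial and Bahadur models, when the curves stay near a parameter value satisfying a generic nondegeneracy condition. The one-parameter rate $n^{-\beta/(2\beta+1)}$ is attainable if and only if $N\alpha\ge\beta/(2\beta+1)$. Below this threshold the rate depends on the cluster size and on its parity. Local estimating equations built on neighbouring clusters attain it. For odd $N$, the lower bound uses priors that couple an unbounded number of scales.

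*Keywords:* Beta-binomial model, Estimating equations, Minimax lower bounds, Multiparameter models, Random design.

## 1 Introduction

Regression models for clustered binary data usually contain two unknown curves: the success probability $\pi(x)$, and the correlation $\theta(x)$ between members of a cluster. Aerts and Claeskens (1997) and Carroll, Ruppert and Welsh (1998) fit such curves by local polynomials with a common bandwidth. Claeskens and Aerts (2000) point out that the curves need not be equally smooth, and propose local estimating equations with one bandwidth for each. Their aim is to estimate every curve as well as if the others were given, but their expansions use the same number of derivatives for all curves. We ask how rough $\pi$ may be before this aim fails for every estimator of $\theta$, even in rate, and what the best rate is beyond that point.

The beta-binomial model is one of the two leading examples of Claeskens and Aerts. For the other, Gaussian regression with a rough mean and an unknown variance curve, the answer is known. Wang, Brown, Cai and Levine (2008) treat equispaced designs. Shen, Gao, Witten and Han (2020) show that random designs allow a faster rate, because they contain unusually close pairs of points. For a constant variance, recent work covers multivariate covariates and smoother means (Aronow and Lopatto, 2026; Dobriban, Mukherjee, Robins and Wang, 2026). In these problems a change of the target is imitated by changing the *second* moment of the nuisance curve. In a cluster of size $N$, the imitation involves all moments up to order $N$, and this leads to different rates.

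Write
$$\rho=\frac{\beta}{2\beta+1},\qquad N_*=2\lfloor N/2\rfloor .$$
Under the conditions of Sections 2 and 3, we show that the minimax root mean squared error for $\theta(x_0)$ from $n$ clusters is of exact order
$$
\epsilon_n=\begin{cases} n^{-\rho}, & N\alpha\ge\rho,\\[2pt] n^{-(N+N_*)\alpha\rho/(\rho+N_*\alpha)}, & N\alpha<\rho.\end{cases}\tag{1}
$$
For $N=2,3,4,5$ the exponents in the second line are
$$\frac{4\alpha\rho}{\rho+2\alpha},\qquad \frac{5\alpha\rho}{\rho+2\alpha},\qquad \frac{8\alpha\rho}{\rho+4\alpha},\qquad \frac{9\alpha\rho}{\rho+4\alpha}.$$
The first is the exponent of Shen et al. (2020). To our knowledge, the rates for $N\ge3$ are new. For even $N$ the exponent is the harmonic mean of $N\alpha$ and $\rho$, whereas for odd $N$ no estimator reaches the harmonic mean. The lower bound holds for each fixed, known design density, including the uniform one.

Several tools come from earlier work. Estimation from close pairs is due to Müller, Schick and Wefelmeyer (2003) and Robins, Li, Tchetgen and van der Vaart (2008). Lower bounds by moment matching appear in Lepski, Nemirovski and Spokoiny (1999), and in the variance literature above. Trading one scale against another is familiar from the truncated third-order statistics of Robins et al. (2008), where it gives upper bounds. The main new ingredient here is Lemma 2, which uses such a trade to hide a change in an odd cumulant.

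Section 2 describes the models. Section 3 gives the estimator and Section 4 the lower bound.

## 2 Examples

Let $N\ge2$, and let $Y\in\{0,\ldots,N\}$ count the successes in a cluster. Denote its probabilities by $p(y;\pi,\theta)$, collect them in a vector $\mathbf p$, and put $\mathbf p_k=\partial_\pi^k\mathbf p/k!$. We work near a fixed value $(\pi_0,\theta_0)$.

**(A1)** For $\theta$ near $\theta_0$, the functions $p(y;\cdot,\theta)$, $y=0,\ldots,N$, form a basis of the polynomials of degree at most $N$. Their coefficients are infinitely differentiable in $\theta$, and $p(y;\pi_0,\theta_0)>0$ for all $y$.

Under (A1), $\mathbf p_1,\ldots,\mathbf p_N$ form a basis of the vectors in $\mathbb R^{N+1}$ with sum zero. Hence there are unique smooth functions $c_k$ with
$$\partial_\theta\mathbf p=\sum_{k=1}^N c_k(\pi,\theta)\,\mathbf p_k.\tag{2}$$
In particular, the projected score of order $N$ (Waterman and Lindsay, 1996; Bonhomme, Jochmans and Weidner, 2024) vanishes identically. The nondegeneracy condition is

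**(A2)** $c_N(\pi_0,\theta_0)\ne0$.

To check it, let $\mathcal L$ be the linear map on polynomials that sends each $p(y;\cdot,\theta)$ to $\partial_\theta p(y;\cdot,\theta)$. By (2), $c_N(\pi,\theta)=\mathcal L[(\cdot-\pi)^N](\pi)$. Suppose that $\mathcal L$ sends $\pi^k$ to $l_k\pi^k$ plus terms of lower degree. Then $c_N$ is a polynomial in $\pi$ of degree at most $N$, in which $\pi^N$ has coefficient
$$\sum_{k=0}^N(-1)^{N-k}\binom Nk l_k.\tag{3}$$

**Example 1: The beta-binomial model**

Let $0<\theta<1$ and $\phi=\theta/(1-\theta)$. The normalized factorial moments are
$$\frac{E\{Y(Y-1)\cdots(Y-k+1)\}}{N(N-1)\cdots(N-k+1)}=\prod_{j=0}^{k-1}\frac{\pi+j\phi}{1+j\phi}.$$
They have exact degree $k$ in $\pi$, which gives (A1). With $\phi'=d\phi/d\theta$ we have $l_k=-\phi'\sum_{j<k}j/(1+j\phi)$, and (3) equals
$$-\phi'(-\phi)^{N-2}(N-1)!\prod_{j=1}^{N-1}(1+j\phi)^{-1}\ne0 .$$
Also $c_N=0$ at $\pi=0$ and $\pi=1$, where the law does not depend on $\theta$. So for every $\theta_0$, condition (A2) excludes at most $N-2$ values of $\pi_0\in(0,1)$. For $N=3$, symmetry shows that the excluded value is $1/2$.

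**Example 2: The Bahadur model**

In the second-order model of Bahadur (1961), $\mathbf p$ is obtained by applying $1+\theta\mathcal A$ to the binomial probabilities, where $\mathcal A=\frac12\pi(1-\pi)\partial_\pi^2$. Condition (A1) holds wherever the probabilities are positive and $\theta_0\binom k2\neq1$ for all $k\le N$. Here $\mathcal L=\mathcal A(1+\theta\mathcal A)^{-1}$ and $l_k=-\binom k2/\{1-\theta\binom k2\}$. The rational function (3) has a pole at $\theta=1/\binom N2$, so it is not identically zero. Thus, apart from finitely many $\theta_0$, condition (A2) again excludes at most $N-2$ values of $\pi_0$.

## 3 Local estimating equations

We observe independent pairs $(X_i,Y_i)$, $i=1,\ldots,n$, where $Y_i$ given $X_i=x$ has probabilities $p(y;\pi(x),\theta(x))$. Fix $x_0\in(0,1)$ and assume

**(A3)** $X_i$ has a density $f$ on $[0,1]$ with $0<f_-\le f\le f_+<\infty$.

Let $0<\alpha\le1$, $\beta>0$, $L>0$ and $\nu=\lceil\beta\rceil-1$. The class $\mathcal F$ consists of the pairs of curves with $|\pi-\pi_0|\le\eta$, $|\theta-\theta_0|\le\eta$ and
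$$|\pi(x)-\pi(x')|\le L|x-x'|^\alpha,\qquad |\theta^{(\nu)}(x)-\theta^{(\nu)}(x')|\le L|x-x'|^{\beta-\nu}.$$
Here $\eta>0$ is a sufficiently small constant, fixed as $n$ grows. The letters $c$ and $C$ denote positive constants not depending on $n$.

We use two bandwidths,
$$h=\epsilon_n^{1/\beta},\qquad \delta=(n^2h\epsilon_n^2)^{-1}.$$
From (1), $nh\to\infty$, $\delta\le1/n$ and
$$n^{-(N-N_*)\alpha}\delta^{N_*\alpha}\le\epsilon_n.\tag{4}$$
If $N\alpha<\rho$, then (4) is an equality and $n\delta\to0$.

The estimating function involves three clusters. Let
$$P(\pi_1,\pi_2,\pi_3)=(\pi_1-\pi_2)^{N_*}(\pi_1-\pi_3)^{N-N_*}.$$
By (A1), for $0\le j\le N$ there is a statistic $U_j(Y;t)$, smooth in $t$, which is unbiased for $\pi^j$ when $\theta=t$. Expand $P$ and replace each $\pi_a^j$ by $U_j(Y_a;t)$. The result $\psi(Y_1,Y_2,Y_3;t)$ is unbiased for $P$ when the three clusters are independent and all have correlation $t$.

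Consider the cells $[g/n,(g+1)/n)$ contained in $[x_0-h,x_0+h]$. Call a cell *usable* if it contains exactly three design points $X_{g1}<X_{g2}<X_{g3}$ and $X_{g2}-X_{g1}\le\delta$. Let $W$ be the number of usable cells. For a cell with midpoint $x_0+hz_g$, put $\mathbf z_g=(1,z_g,\ldots,z_g^\nu)^T$. The local estimating function is
$$\boldsymbol\Psi(\mathbf b)=\frac1W\sum_{g\text{ usable}}\psi(Y_{g1},Y_{g2},Y_{g3};\mathbf b^T\mathbf z_g)\,\mathbf z_g .$$
Let $\hat{\mathbf b}$ minimize $|\boldsymbol\Psi(\mathbf b)|$ over the convex body of coefficient vectors whose polynomial stays within $2\eta$ of $\theta_0$ on $[-1,1]$. Let $\hat\theta(x_0)$ be its intercept, or $\theta_0$ if $W=0$. The estimator does not use $f$.

**Theorem 1** *Under (A1)–(A3), for sufficiently small $\eta$,*
$$\sup_{\mathcal F}E\{\hat\theta(x_0)-\theta(x_0)\}^2\le C\epsilon_n^2 .$$

**Proof.** Let $m_g\le f_+/n$ be the probability of cell $g$. Let $q_g\asymp\delta/n^2$ be the integral of $f(x_1)f(x_2)f(x_3)$ over increasing triples in the cell with $x_2-x_1\le\delta$. The cell is usable with probability
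$$n(n-1)(n-2)\,q_g(1-m_g)^{n-3}\asymp n\delta .$$
Two cells are both usable with probability $n\cdots(n-5)\,q_gq_{g'}(1-m_g-m_{g'})^{n-6}$. This is at most $1+C/n$ times the product of their separate probabilities.

Split $[-1,1]$ into $2\nu+1$ equal intervals. The number of usable cells with $z_g$ in a given interval has mean of order $n^2h\delta=\epsilon_n^{-2}\le n$, and variance $O(\epsilon_n^{-2})$. By Chebyshev's inequality, all these numbers are of order $\epsilon_n^{-2}$ outside an event of probability $O(\epsilon_n^2)$. That event contributes $O(\epsilon_n^2)$ to the risk, so we condition on a design outside it. A polynomial of degree $\nu$ is stably determined by one value in each of the $\nu+1$ odd-numbered intervals. Therefore the smallest eigenvalue of $W^{-1}\sum\mathbf z_g\mathbf z_g^T$ is at least $c$.

Let $m$ be the mean of $\psi(\cdot\,;t)$ when the three clusters have parameters $(\pi_a,\theta_a)$. It is smooth in all seven arguments, and $m=P$ when $\theta_1=\theta_2=\theta_3=t$. Differentiate this identity and use (2). At the point where all $\pi_a=\pi_0$ and all $\theta_a=t=\theta_0$,
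$$\partial_tm=-\sum_{a=1}^3\sum_{k=1}^N\frac{c_k}{k!}\,\partial_{\pi_a}^kP=\begin{cases}-2c_N,&N\text{ even},\\-c_N,&N\text{ odd}.\end{cases}$$
By (A2), for small $\eta$ this derivative keeps its sign and stays away from zero when all arguments move by at most $2\eta$. The conditional mean $\bar{\boldsymbol\Psi}$ of $\boldsymbol\Psi$ thus satisfies $|\bar{\boldsymbol\Psi}(\mathbf b)-\bar{\boldsymbol\Psi}(\mathbf b')|\ge c|\mathbf b-\mathbf b'|$ on the convex body.

Let $\mathbf b^*$ contain the Taylor coefficients of $z\mapsto\theta(x_0+hz)$. It lies in the body for large $n$. In a usable cell,
$$|\theta(X_{ga})-\mathbf b^{*T}\mathbf z_g|\le C(h^\beta+n^{-\min(\beta,1)})\le C\epsilon_n,$$
and $|P|\le C\epsilon_n$ by (4). Hence $|\bar{\boldsymbol\Psi}(\mathbf b^*)|\le C\epsilon_n$.

Put $D=\sup_{\mathbf b}|\boldsymbol\Psi-\bar{\boldsymbol\Psi}|$. Every derivative of $\boldsymbol\Psi-\bar{\boldsymbol\Psi}$ is an average of $W$ independent, centred, bounded terms. Sobolev's inequality on the fixed convex body gives $ED^2\le C/W\le C\epsilon_n^2$. Finally, by the definition of $\hat{\mathbf b}$,
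$$c|\hat{\mathbf b}-\mathbf b^*|\le|\bar{\boldsymbol\Psi}(\hat{\mathbf b})|+|\bar{\boldsymbol\Psi}(\mathbf b^*)|\le2|\bar{\boldsymbol\Psi}(\mathbf b^*)|+2D.\qquad\square$$

**Remark 1.** For odd $N$, the polynomial $(\pi_1-\pi_2)^N$ would have smaller bias, but its two contributions to $\partial_tm$ cancel. This is why we use a third cluster, at the larger distance $1/n$. The next section shows that no estimator avoids the resulting loss.

## 4 Lower bounds

**Theorem 2** *Under (A1)–(A3), for sufficiently small $\eta$ and each fixed design density $f$,*
$$\liminf_{n\to\infty}\ \epsilon_n^{-2}\inf_{T_n}\sup_{\mathcal F}E\{T_n-\theta(x_0)\}^2>0,$$
*where the infimum is over all estimators, which may depend on $f$.*

If two distributions have Kullback–Leibler divergence at most $K$, the two error probabilities of any test between them sum to at least $\exp(-K)/2$ (Tsybakov, 2009, Lemma 2.6). It therefore suffices to find two priors on $\mathcal F$ with two properties. Under them, $\theta(x_0)$ takes fixed values at distance at least $c\epsilon_n$, and the marginal laws of the data have bounded divergence.

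If $N\alpha\ge\rho$, take $\pi\equiv\pi_0$ and compare $\theta_0$ with $\theta_0$ plus a smooth bump of height $ch^\beta$ and width $h$. The divergence is $O(nh^{2\beta+1})=O(1)$. From now on $N\alpha<\rho$. Fix an integer $M\ge N$ with $2\alpha(M+1)\ge1$.

### 4.1 Random curves with prescribed cumulants

For distinct points $x_1,\ldots,x_r$ and a bounded random function $Z$, let
$$K_Z(v)=\log E\exp\sum_iv_iZ(x_i).$$
We write $\equiv$ for equality of power series in $v$ up to total degree $M$. The *form* of degree $k$ with kernel $\kappa$ is
$$\sum_{i_1,\ldots,i_k}\kappa(x_{i_1},\ldots,x_{i_k})\,v_{i_1}\cdots v_{i_k}.$$
Linear forms are written $\langle g,v\rangle=\sum_i g(x_i)v_i$. A family of random functions $(Z_\zeta)_{|\zeta|\le1}$ *carries* a form $q$ if, for every finite set of points,
$$K_{Z_\zeta}\equiv K_{Z_0}+\zeta q.$$
There are three rules for building such families.

1. The family $\zeta g$ carries $\langle g,v\rangle$.
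2. A sum of independent families, taken at the same $\zeta$, carries the sum of their forms.
3. If $Z'$ and $Z''$ carry $q'$ and $q''$, then a mixture of the independent sums $Z'_{\zeta_1}+Z''_{\zeta_2}$ carries $\gamma q'q''$, where $\gamma>0$ depends only on $M$.

Only the third rule needs proof. The monomials of degree at most $M$ are linearly independent on an $(M+1)\times(M+1)$ grid in $[-1,1]^2$. By perturbing the uniform weights on the grid, we obtain every nearby vector of moments, and hence of cumulants, of orders $1,\ldots,M$. So there are laws $\mu_\zeta$ on the grid with covariance $\gamma\zeta$ whose other cumulants of these orders do not depend on $\zeta$. Draw $(\zeta_1,\zeta_2)$ from $\mu_\zeta$. The cumulant series of the mixture is, up to degree $M$,
$$K_{Z'_0}+K_{Z''_0}+\log E\exp(\zeta_1q'+\zeta_2q'').$$
Its only term of degree at most $M$ that can depend on $\zeta$ is $\gamma\zeta q'q''$.

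Now let a form $q$ of degree $k$ be written by sums and products of linear forms $\langle g,v\rangle$, with each occurrence counted separately. The rules show that $\gamma^{k-1}q$ is carried by a family with paths
$$\sum_g\xi_g\,g,\qquad|\xi_g|\le1,\tag{5}$$
in which different outermost summands are independent. Infinite sums are allowed when $\sum_g|g|$ converges locally uniformly.

Call a function *of scale $\sigma$* if it is bounded by $C$ and has Lipschitz constant at most $C/\sigma$. After multiplication by $\sigma^\alpha$, it has $\alpha$-Hölder constant at most $2C$. A random function has *dependence range* $R$ if it is a sum of independent terms, each supported in a nonrandom interval of length at most $R$. Below, $A$ is a sufficiently large constant depending only on $N$.

Let $\kappa$ be a smooth function on $\mathbb R^k$ that is invariant under a common translation of its arguments and vanishes when their range is large. Take a smooth, compactly supported $\varphi\ge0$ with $\sum_{m\in\mathbb Z}\varphi(\cdot-m)=1$. Then $\varphi(u_1)\kappa(u)$ is smooth and compactly supported. Expand it in a real Fourier series on a large cube, multiply by a cutoff in each variable, and share each coefficient equally among the $k$ factors. Since the coefficients decay faster than any power,
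$$\varphi(u_1)\kappa(u)=\sum_l\prod_{a=1}^kg_{la}(u_a),\qquad\sum_{l,a}\|g_{la}\|_{C^1}<\infty,$$
with all $g_{la}$ supported in one bounded interval. The form with kernel $\kappa(\cdot/\sigma)$ is therefore $\sum_m\kappa_{\sigma,m}(v)$, where
$$\kappa_{\sigma,m}(v)=\sum_l\prod_{a=1}^k\langle g_{la}(\cdot/\sigma-m),v\rangle\tag{6}$$
has kernel $\varphi(x_1/\sigma-m)\kappa(x/\sigma)$. Any sum (5) of the functions occurring in (6) is of scale $\sigma$.

We measure the spread of a vector $u\in\mathbb R^k$ by
$$\Delta(u)=\Big\{\sum_{a<a'}(u_a-u_{a'})^4\Big/\sum_{a<a'}(u_a-u_{a'})^2\Big\}^{1/2},$$
with $\Delta=0$ for constant vectors. It lies between $1/k$ times the range of $u$ and that range. If $u$ takes exactly two values, $\Delta(u)$ is the distance between them.

Fix a smooth nonincreasing $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $Q_{k,\sigma}$ be the form with kernel $\chi(\Delta/\sigma)$. If all gaps between the points exceed $2k\sigma$, then $Q_{k,\sigma}=\sum_iv_i^k$. Rescaling the functions in (6) gives the following.

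**Lemma 1** *Let $1\le k\le N$ and $|e|\le\sigma^{k\alpha}$. The form $eQ_{k,\sigma}/k!$ is carried by a family with dependence range $A\sigma$, whose paths are $\sigma^\alpha$ times functions of scale $\sigma$.*

### 4.2 Odd cluster sizes

At scale $\delta$, Lemma 1 changes the $N$th cumulant by $\delta^{N\alpha}$. For odd $N$ we need a larger change, visible on no larger a fraction of the design. Let $\delta\le\ell\le1$, and put
$$\sigma_j=4^j\delta,\qquad s_j=8^{-j}\ell,\qquad j=0,\ldots,J,$$
where $J$ is the largest integer with $\sigma_J\le s_J$. Call a finite set of points *good* if

(i) all gaps between consecutive points exceed $A\delta$, and

(ii) for no $j\le J$ are there two adjacent gaps, one at most $A\sigma_j$ and the other at most $As_j$.

**Lemma 2** *Let $N\ge3$ be odd. There is a form $q$ of degree $N$, with kernel bounded by $C$, that equals $\sum_iv_i^N$ on every good set. Moreover, $(\ell\delta^{N-1})^\alpha q/N!$ is carried by a family with dependence range $A\ell$, whose paths are bounded by $C\ell^\alpha$ and have $\alpha$-Hölder constant at most $C$. The constants do not depend on $\delta$ or $\ell$.*

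**Proof.** In a good set, call two points *partners* if their distance is at most $A\sigma_J$. By (ii), partners are consecutive and each point has at most one partner. For $\sigma\le\sigma_J$ it follows that
$$Q_{N,\sigma}=\sum_iv_i^N+\sum_{\text{partners}}\chi(d/\sigma)\{(v+v')^N-v^N-v'^N\},\tag{7}$$
where $d$ is the distance between the partners and $v,v'$ are their variables. Since $N$ is odd,
$$(v+v')^N-v^N-v'^N=(v+v')\sum_{i=1}^{N-2}\Big\{\binom{N-1}i-(-1)^i\Big\}v^iv'^{\,N-1-i}.\tag{8}$$
A very close pair in a good set is far from all other points. The factor $v+v'$ can therefore be computed with a wide function, and a wide function may have a large amplitude.

To use this, choose a function $\omega$ on the nonconstant vectors of $\mathbb R^{N-1}$ that is smooth and invariant under translation and positive scaling. Require that
$$\omega=1-(-1)^i\Big/\binom{N-1}i$$
on vectors taking two values with multiplicities $i$ and $N-1-i$. This is consistent because $N-1$ is even. Such an $\omega$ exists because the requirement prescribes values at finitely many points of a sphere. Put
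$$\kappa(u)=\{\chi(\Delta(u))-\chi(\Delta(u)/4)\}\,\omega(u).$$
This kernel is smooth and vanishes unless $1<\Delta(u)<8$, so (6) applies. Restricted to a pair of partners, the form with kernel $\kappa(\cdot/\sigma_j)$ equals $\chi(d/\sigma_j)-\chi(d/\sigma_{j+1})$ times the sum in (8).

For $j<J$, divide $\mathbb Z$ into blocks $\mathcal B$ of $\lceil s_j/\sigma_j\rceil$ consecutive integers. The functions occurring in $\kappa_{\sigma_j,m}$, $m\in\mathcal B$, are supported in an interval $I_{j,\mathcal B}$ of length $O(s_j)$. Let $g_{j,\mathcal B}$ equal $1$ on this interval and decrease linearly to $0$ at distance $s_j$ from it. We take $A\ge 8N$ so large that its support has length at most $As_j$. Define
$$T_j(v)=\sum_{\mathcal B}\langle g_{j,\mathcal B},v\rangle\sum_{m\in\mathcal B}\kappa_{\sigma_j,m}(v),\qquad q=Q_{N,\sigma_J}+\sum_{j<J}T_j.$$

Suppose the set is good and an inner sum in $T_j$ is not zero. Then $I_{j,\mathcal B}$ contains two partners at distance at most $A\sigma_j$. By (ii), no other point lies in the support of $g_{j,\mathcal B}$. Thus the inner sum involves only this pair, and $\langle g_{j,\mathcal B},v\rangle=v+v'$. Summing over blocks and using (7) and (8), we get
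$$T_j=Q_{N,\sigma_j}-Q_{N,\sigma_{j+1}}.$$
Hence $q=Q_{N,\delta}$ on good sets, and this equals $\sum_iv_i^N$ by (i).

On an arbitrary set, the kernel of $T_j$ is bounded in absolute value by $\|\omega\|_\infty\{\chi(\Delta/\sigma_{j+1})-\chi(\Delta/\sigma_j)\}$, where $\Delta$ is evaluated at the last $N-1$ arguments. These bounds telescope, so the kernel of $q$ is bounded.

It remains to choose the amplitudes. In $T_j$, multiply each $g_{j,\mathcal B}$ by $\tau_js_j^\alpha$ and every other function by $\tau_j\sigma_j^\alpha$, where
$$\gamma^{N-1}\tau_j^N(s_j\sigma_j^{N-1})^\alpha=(\ell\delta^{N-1})^\alpha/N!.$$
The family (5) then carries $(\ell\delta^{N-1})^\alpha T_j/N!$. Its paths are bounded by $C\tau_j\ell^\alpha$ and have Hölder constant at most $C\tau_j$. Since $s_j\sigma_j^{N-1}\ge2^j\ell\delta^{N-1}$, we have $\tau_j\le C2^{-j\alpha/N}$, which is summable.

Finally, $32^{J+1}>\ell/\delta$ implies $\sigma_J^N\ge\ell\delta^{N-1}/32$. So Lemma 1, with the paths multiplied by a constant, handles the term $Q_{N,\sigma_J}$. Add all these families independently. Every outermost summand is supported in an interval of length at most $A\ell$. $\square$

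### 4.3 Two priors

Take $\ell=c_0/n$, where $c_0\le1$ is chosen in Section 4.4. For large $n$ we have $\delta\le\ell\le h$. For a small constant $\lambda\le1$, put
$$e=\lambda^N\ell^{(N-N_*)\alpha}\delta^{N_*\alpha},\qquad e_1=\cdots=e_{N-1}=e,\qquad e_N=\lambda^N\delta^{N\alpha}.$$
Then $e\asymp\epsilon_n$, $e\le\lambda h^\beta$, and for every $k$,
$$e_k\le\min\{e,(\lambda\delta^\alpha)^k\},\qquad e\delta^\alpha\le\ell^\alpha e_k.\tag{9}$$
Up to and including (15), the constants $C$ do not depend on $\lambda$ or $c_0$ once $n$ is large.

We use the following independent families, obtained by multiplying those of the lemmas by $\lambda$.

- For $k=1,\ldots,N$, the families $V_k$ and $V_k'$ carry $e_kQ_{k,\delta}/k!$ and $-e_kQ_{k,\delta}/k!$.
- For odd $N$, the family $Z$ carries $eq/N!$, and we put $e_0=e$. For even $N$, we put $Z=0$ and $e_0=0$.

The two priors correspond to $\zeta=0$ and $\zeta=1$, with expectations $E_0$ and $E_1$.

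The coefficient $c_N$ in (2) varies with $\pi$, while the cumulant change carried by $Z$ is constant. A change of variable reconciles the two. For odd $N$, let $F$ be the solution near $0$ of
$$F(0)=\pi_0,\qquad (F')^N=-c_N(F,\theta_0).\tag{10}$$
It is smooth by (A2). For even $N$, let $F\equiv\pi_0$.

Let $b(x)=b_0\{(x-x_0)/h\}$, where $b_0$ is smooth, supported in $[-1,1]$, and $0\le b_0\le b_0(0)$. The constant $b_0(0)>0$ will be taken small. Let $B(x)$ equal $1$ for $|x-x_0|\le h$ and decrease linearly to $0$ at $|x-x_0|=2h$. Put $t(x)=e\,b(x)^N$. Under prior $\zeta$, the curves are
$$\theta(x)=\theta_0+\zeta t(x),\qquad\pi(x)=F\{b(x)Z(x)\}+S\{x,Z(x)\},$$
where
$$S(x,z)=B(x)\sum_{k=1}^N\Big[\{1+w_k(x,z)\}^{1/k}V_k(x)+V_k'(x)\Big].$$
Each $w_k(x,\cdot)$ is a nonrandom polynomial of degree at most $M$ with coefficients in $[-1/2,1/2]$, the same under both priors. The variable $z$ is restricted to a small fixed neighbourhood of $0$, which contains all values of $Z$ for large $n$.

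Averaging over the $V_k$ and $V_k'$ only, define
$$\mathbf G_\zeta(x,z)=E_\zeta\,\mathbf p\big(F\{b(x)z\}+S(x,z),\ \theta_0+\zeta t(x)\big).$$
Define also the differential operator
$$\mathcal T=\sum_{j=0}^M\frac1{j!}\Big(\frac{e_0\partial_z^N}{N!}\Big)^j.$$

**Lemma 3** *For small $b_0(0)$ and large $n$, the $w_k$ can be chosen with coefficients of scale $\delta$ in $x$, so that*
$$|\mathcal T\mathbf G_1(x,z)-\mathbf G_0(x,z)|\le C|z|^{M+1}\quad\text{for all }x.\tag{11}$$

**Proof.** For $k\le N$, the $k$th cumulant of $S(x,z)$ under $E_1$ exceeds that under $E_0$ by $B^ke_kw_k$. Since $\mathbf p$ has degree at most $N$ in $\pi$, we have exactly
$$\mathbf G_1=E_0\Big[\exp\Big(\sum_kB^ke_kw_k\partial_\pi^k/k!\Big)\mathbf p\Big]\big(F(bz)+S,\ \theta_0+t\big).$$
Where $b(x)=0$, the choice $w=0$ makes $\mathbf G_1=\mathbf G_0$ independent of $z$, and (11) holds. It remains to treat $|x-x_0|\le h$, where $B=1$.

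There, $\mathcal T\mathbf G_1-\mathbf G_0$ is the $E_0$-mean of a fixed smooth function of the following variables: $z$, $b$, the coefficients of $w$, the values $V_k(x),V_k'(x)$, and $e_0,\ldots,e_N,t$. This function vanishes when $e_0=\cdots=e_N=t=0$. At $V=V'=0$, its linear part in $e_0,\ldots,e_N,t$ is
$$\frac{e_0}{N!}\partial_z^N\mathbf p+t\,\partial_\theta\mathbf p+\sum_ke_kw_k\mathbf p_k,$$
with $\mathbf p$ evaluated at $(F(bz),\theta_0)$. By (2) and the chain rule, the first two terms sum to $t\sum_kd_k(bz)\mathbf p_k$ for fixed smooth functions $d_k$. For odd $N$, (10) gives $d_N=(F')^N+c_N=0$.

Since $\mathcal T\mathbf G_1-\mathbf G_0$ has sum zero, we can write
$$\mathcal T\mathbf G_1-\mathbf G_0=\sum_{k=1}^N\{e_kw_k+t\,d_k(bz)+R_k\}\,\mathbf p_k.\tag{12}$$
By Taylor's formula, $R_k$ is the mean of a finite sum of products of three factors. The first is one of $e_0,\ldots,e_N,t$. The second is one of these or one of the $V_k(x),V_k'(x)$. The third is a fixed smooth function of all the variables. Consequently, for fixed $w$, the function $R_k/(e\delta^\alpha)$ is of scale $\delta$ in $x$. So are its derivatives of any fixed order in $z$ and in the coefficients of $w$. By (9), $R_k/e_k$ and these derivatives are $\ell^\alpha$ times functions of scale $\delta$.

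For both parities and every $k$, we have $t\,d_k/e_k=b^Nd_k$. Consider the map that replaces each $w_k$ by the Taylor polynomial in $z$, of degree $M$, of
$$-b^Nd_k(bz)-R_k/e_k.$$
For small $b_0(0)$, the coefficients coming from the first term are at most $1/4$ in absolute value. For large $n$, the map therefore sends the cube of admissible coefficients into itself, and it is a contraction with constant $O(\ell^\alpha)$. It is $C/\delta$-Lipschitz in $x$, so its fixed point is too. By uniqueness, the fixed point is zero where $b=0$, and we extend it by zero. At the fixed point, (12) vanishes to order $M$ at $z=0$. Its derivative of order $M+1$ is uniformly bounded, which proves (11). $\square$

Both priors are supported on $\mathcal F$ for small $\lambda$ and large $n$. Indeed, $bZ$ has Hölder constant at most $C\lambda$, because $|Z|\le C\lambda\ell^\alpha$ and $\ell\le h$. The function $S(x,z)$ is $\lambda\delta^\alpha$ times a function that is of scale $\delta$ in $x$ and uniformly Lipschitz in $z$. Thus $\pi$ has Hölder constant at most $C\lambda$, and $\pi\to\pi_0$ uniformly. The conditions on $\theta$ follow from $e\le\lambda h^\beta$. The two values of $\theta(x_0)$ differ by $e\,b_0(0)^N\asymp\epsilon_n$.

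### 4.4 Proof of Theorem 2

Condition on the design. Outside $[x_0-2h,x_0+2h]$, both priors give the constant curves $(\pi_0,\theta_0)$. Divide the design points inside this window into *runs*, cutting at every gap longer than $A\ell$. Responses from different runs are independent under either prior, so their divergences add.

Consider a run $x_1<\cdots<x_r$, and let $P_\zeta(y)$ be the marginal probability of its response vector $y$. Put $a=\ell^\alpha$. We claim that
$$|P_1(y)-P_0(y)|\le C^r\big(e\,1\{\text{the run is not good}\}+a^{M+1}\big).\tag{13}$$

We use the following identity. If two random vectors satisfy $K_{\xi_1}\equiv K_{\xi_0}+H$ for a polynomial $H$, then
$$Eg(\xi_1)=E[\exp\{H(\partial)\}g](\xi_0)\tag{14}$$
for every polynomial $g$ of degree at most $M$. It follows by comparing coefficients of the moment generating functions.

For any run, $\prod_ip(y_i;\pi(x_i),\theta(x_i))$ is a smooth function of the values $Z(x_i),V_k(x_i),V_k'(x_i)$. These values are $O(a)$, and the derivatives up to order $M+1$ are bounded by $C^r$. Replacing the function by its Taylor polynomial of degree $M$ costs at most $C^ra^{M+1}$. The two cumulant series differ, up to degree $M$, by a polynomial with coefficients $O(e)$. By (14), changing the law of these values changes the mean of the Taylor polynomial by at most $C^re$. Changing $\theta$ costs at most $Cre$. This proves (13) for runs that are not good.

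In a good run, the values of the $V_k$ and $V_k'$ at different points are independent, by (i). Writing $G_\zeta(y;x,z)$ for the components of $\mathbf G_\zeta$, we get
$$P_\zeta(y)=E_\zeta\prod_iG_\zeta\{y_i;x_i,Z(x_i)\}.$$
Let $g_M$ be the Taylor polynomial of total degree $M$ of $\prod_iG_1(y_i;x_i,z_i)$. By Lemma 2 and (14), or trivially if $N$ is even,
$$P_1(y)=E_0\Big[\exp\Big(e_0\sum_i\partial_{z_i}^N/N!\Big)g_M\Big]\big(Z(x_1),\ldots,Z(x_r)\big)+O(C^ra^{M+1}).$$
Write $e_0=u^N$, so that $0\le u\le a$. The polynomial in square brackets is the Taylor polynomial of total degree $M$, in $(z_1,\ldots,z_r,u)$, of $\prod_i\mathcal TG_1(y_i;x_i,z_i)$. We may replace it by this product, and then by $\prod_iG_0(y_i;x_i,z_i)$ using (11). Each replacement costs at most $C^ra^{M+1}$. This completes the proof of (13).

There are $(N+1)^r$ response vectors, and $P_0(y)\ge c^r$ by (A1). The divergence of the run is at most its chi-squared distance, and hence at most
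$$C_1^r\big(e^2\,1\{\text{the run is not good}\}+a^{2M+2}\big),\tag{15}$$
where $C_1$ does not depend on $c_0$.

We now average over the design. A run of $r$ points is described by its first point and a vector of gaps in $[0,A\ell]^{r-1}$. The expected number of such runs is at most $4h(nf_+)^r(A\ell)^{r-1}$. For runs that are not good, this bound is multiplied by the fraction of gap vectors that violate (i) or (ii). Since $\sigma_js_j=2^{-j}\delta\ell$, that fraction is at most
$$\frac{r\delta}{\ell}+2r\sum_{j\le J}\frac{\sigma_js_j}{\ell^2}\le\frac{5r\delta}{\ell}.$$
Choose $c_0$ so that $C_1f_+Ac_0\le1/2$, and sum (15) over $r$. The divergence between the two laws of the whole sample is at most
$$Cnh\,(e^2\delta/\ell+a^{2M+2})\le C\big(n^2h\delta\epsilon_n^2+n^{1-2\alpha(M+1)}\big)=O(1).$$
Together with the separation found in Section 4.3, this proves the theorem. $\square$

**Remark 2.** In the beta-binomial model, a randomly chosen part of a cluster is again beta-binomial with the same parameters. Suppose the cluster sizes are observed and are drawn, independently of the covariate, from a fixed distribution with largest value $N$. Then (1) is still the minimax rate. Theorem 1 applies to the clusters of size $N$, and Theorem 2 applies because smaller clusters can be generated from clusters of size $N$.

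## 5 Discussion

For the models considered here, the two theorems settle how far the aim of Claeskens and Aerts (2000) can be met in rate for the correlation curve. It can be estimated at the rate available for known $\pi$ exactly when $\alpha\ge\beta/\{N(2\beta+1)\}$. Larger clusters thus tolerate a rougher success probability, and for $N\ge3$ the requirement is weaker than for a Gaussian variance curve.

Below the threshold, parity enters both proofs. For odd $N$, the $N$th power of a pair difference has no first-order sensitivity to $\theta$, which limits the estimator. Also $v^N+v'^N$ is divisible by $v+v'$, which lets the prior move one factor to a coarse scale. The two effects match without a logarithmic gap.

The results concern rates, not constants, and the estimator uses $\alpha$, $\beta$ and a neighbourhood of $(\pi_0,\theta_0)$. We have not determined the rate at the exceptional values where $c_N=0$, or for a multivariate covariate. A data-driven choice of $h$ and $\delta$ also remains open.

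## References

Aerts, M. and Claeskens, G. (1997), Local polynomial estimation in multiparameter likelihood models, *J. Am. Stat. Assoc.* 92, 1536–1545.

Aronow, P.M. and Lopatto, P. (2026), Nearly-minimax variance estimation under rough random design, arXiv:2607.13170.

Bahadur, R.R. (1961), A representation of the joint distribution of responses to $n$ dichotomous items, in *Studies in Item Analysis and Prediction*, H. Solomon (ed.), Stanford University Press.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024), A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models, arXiv:2412.10304.

Carroll, R.J., Ruppert, D. and Welsh, A.H. (1998), Local estimating equations, *J. Am. Stat. Assoc.* 93, 214–227.

Claeskens, G. and Aerts, M. (2000), On local estimating equations in additive multiparameter models, *Statist. Probab. Lett.* 49, 139–148.

Dobriban, E., Mukherjee, R., Robins, J.M. and Wang, Z. (2026), Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach, arXiv:2609.08783.

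Lepski, O., Nemirovski, A. and Spokoiny, V. (1999), On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields* 113, 221–253.

Müller, U.U., Schick, A. and Wefelmeyer, W. (2003), Estimating the error variance in nonparametric regression by a covariate-matched U-statistic, *Statistics* 37, 179–188.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008), Higher order influence functions and minimax estimation of nonlinear functionals, in *Probability and Statistics: Essays in Honor of David A. Freedman*, IMS Collections 2, 335–421.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020), Optimal estimation of variance in nonparametric regression with random design, *Ann. Statist.* 48, 3589–3618.

Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Wang, L., Brown, L.D., Cai, T.T. and Levine, M. (2008), Effect of mean on variance function estimation in nonparametric regression, *Ann. Statist.* 36, 646–664.

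Waterman, R.P. and Lindsay, B.G. (1996), Projected score methods for approximating conditional scores, *Biometrika* 83, 1–13.
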